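# ST-Facets of Quadratic Assignment Polytopes: Exact Criteria for Restricted Supports and for Interior Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jünger and Kaibel associated a valid inequality for the quadratic assignment polytope with any two disjoint sets $S,T$ of matrix positions and any integer $\beta$. They determined the facets among the 1-box and 2-box inequalities, in which $S$ and $T$ are boxes. We give two exact facet criteria that need no box structure. The first holds for all $\beta\ge1$ and all $S,T$ contained in a box $P\times Q$ with $|P|,|Q|\le n-3$ and $|P|+|Q|\le n+\beta-5$. The second holds for all $S,T$, and even for all integer matrices with bounded entries, provided that $\beta$ keeps a constant distance from the ends of its range. It shows that the only obstructions to being a facet then come from congruences. We also classify the facet-defining 4-box inequalities of the non-symmetric polytope when $\beta$ keeps that distance, and for every $\beta$ when all row and column classes exceed a constant size.

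## 1. Introduction

The *quadratic assignment problem*, due to Koopmans and Beckmann [11] and generalized by Lawler [12], asks for an $n\times n$ permutation matrix at which a given polynomial of degree two is smallest. Replacing each product by a new variable turns it into a linear program over the polytope $\mathcal{QAP}_n$. Symmetric instances lead to a projection $\mathcal{SQAP}_n$. The dimensions, affine hulls and trivial facets of these polytopes were determined in [7, 8, 14].

Jünger and Kaibel [6] introduced the *ST-inequalities* and showed that the symmetric ones are the *4-box inequalities*. They classified the facets in two subclasses, the 1-box and 2-box inequalities ([6, Theorem 3], proved in [9]), and left the 4-box case open. The facet theorem proved in [6] itself is Theorem 4 there. It says that $S=\emptyset$, $T=P\times Q$ gives a facet if $n\ge7$, $\beta\ge2$, $\beta+2\le|P|,|Q|\le n-3$ and $|P|+|Q|\le n+\beta-5$.

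Aurora and Mehta [1] replaced the pair $(S,T)$ by an arbitrary integer matrix. They, and later Aurora and Tiwary [2], found facets in which $|S|\le1$ and $T$ is part of a permutation matrix or has three elements. The question of when the general inequality defines a facet is raised in [2]. Related facets of the semi-assignment polytope are studied in [15], and ST-inequalities serve as cutting planes in the recent solver [5].

In this paper we prove three results.

- Theorem 1 keeps the upper bounds on $|P|$ and $|Q|$ from [6, Theorem 4], but allows arbitrary disjoint $S,T\subseteq P\times Q$ and gives necessary and sufficient conditions.
- Theorem 2 places no restriction on the support. For every integer matrix with bounded entries, it answers the question of [2] for all but a bounded number of values of $\beta$.
- Theorem 3 gives explicit answers for 4-box inequalities when $\beta$ is as in Theorem 2, or when all row and column classes are large.

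The constants in Theorems 2 and 3 do not depend on $n$. They are computable, but large, and we do not evaluate them.

Section 2 provides the tools. Section 3 introduces the inequalities and the congruence obstructions. Section 4 contains the two general criteria, Section 5 treats the 4-box inequalities, and Section 6 describes what remains open. Throughout, $[n]=\{1,\dots,n\}$ and $\delta^\pm=\max\{\pm\delta,0\}$ for a number $\delta$.

## 2. Quadratic Assignment Polytopes

**Definitions.** The elements of $[n]\times[n]$ are *nodes*, and rows and columns are *lines*. A *clique* is a set of nodes no two of which share a line. A 2-clique is an *edge*, and an $n$-clique is a *permutation*. For a node set $T$, let $\nu(T)$ be the largest size of a clique in $T$, and let $T-v$ consist of the nodes of $T$ that share no line with $v$. The *fiber* $[X]$ of a clique $X$ is the set of permutations containing $X$.

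For a permutation $\pi$, let $x_v$ indicate whether $v\in\pi$, and put $y_{vw}=x_vx_w$ for each edge $\{v,w\}$. The polytope $\mathcal{QAP}_n$ is the convex hull of these vectors $(x,y)$. Its *trivial* facets are defined by $y_{vw}\ge0$. A face is *non-proper* if it is empty or the whole polytope.

A function on the permutations is *linear* if it is affine in $x$, and *quadratic* if it is affine in $(x,y)$. A nonzero quadratic function $g_0\ge0$ defines a facet if and only if every quadratic function that vanishes on the zeros of $g_0$ is a multiple of $g_0$.

**Switches.** A *switch* $\gamma$ is a pair of cliques $\gamma^-,\gamma^+$, its *states*, that cover the same lines. Switches are *disjoint* if they have no common line. More generally, one object *misses* another if they share no line. The *vector* of $\gamma$ is the incidence matrix of $\gamma^+$ minus that of $\gamma^-$.

The *square* $\langle i,k;j,l\rangle$ is the switch with $\gamma^+=\{(i,j),(k,l)\}$ and $\gamma^-=\{(i,l),(k,j)\}$. Changing the state of a square is a transposition, so squares connect every fiber. For any $i_0,j_0$, a matrix $(z_{ij})$ with zero line sums equals

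$$\sum_{i\ne i_0,\ j\ne j_0}z_{ij}\,\langle i,i_0;j,j_0\rangle. \tag{1}$$

For a clique $\rho$ covering exactly the lines outside $\gamma$, put
$$\Delta_\gamma g(\rho)=g(\rho\cup\gamma^+)-g(\rho\cup\gamma^-).$$
If $g$ is linear, $\Delta_\gamma g$ is constant. If $g$ is quadratic, $\Delta_\gamma g$ is linear, and for disjoint switches
$$B_g(\gamma,\gamma')=\Delta_\gamma\Delta_{\gamma'}g$$
is a constant that is bilinear in their vectors. Alternating sums of this kind are also used in [1, 2, 6]. Disjoint switches, together with a fixed clique on the other lines, span a *cube* of permutations. On such a cube, $g$ is a polynomial of degree at most two.

**Lemma 1.** *Let $n\ge4$.*

*(a) Let $\delta(i,k;j,l)$ be antisymmetric in $i,k$ and in $j,l$. Suppose that $\delta(i,k;j,l)+\delta(k,h;j,l)=\delta(i,h;j,l)$, and likewise for columns. Then there is a linear function $\lambda$ with $\Delta_s\lambda=\delta(s)$ for all squares $s$.*

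*(b) A quadratic function $g$ with $B_g(s,s')=0$ for all disjoint squares is linear.*

*Proof.* For (a), give $x_{(i,j)}$ the coefficient $\delta(i,1;j,1)$, read as zero if $i=1$ or $j=1$.

In (b), $\delta(s)=\Delta_sg$ is constant for every square $s$. Fix three columns $j,l,l'$ and put
$$c(i,k)=\delta(i,k;j,l)+\delta(i,k;l,l')+\delta(i,k;l',j).$$
For any third row $h$, this is the alternating sum of $g$ over the six assignments of $i,k,h$ to these columns, the rest being fixed. Hence $c(i,k)=c(k,h)$. With a fourth row $h'$ we obtain both $c(i,k)=c(h,h')$ and $c(i,k)=c(h',h)=-c(h,h')$. So $c=0$. The same holds with rows and columns exchanged. Now (a) gives a linear $\lambda$ such that $g-\lambda$ is constant. ∎

**Cubes.** For $z\in\{0,1\}^r$ write $|z|=\sum z_i$. The following facts are standard. Part (b) is the facet property of Padberg's clique inequalities [13].

**Lemma 2.** *Let $g$ be a function on $\{0,1\}^r$.*

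*(a) If $g$ is affine and vanishes for $|z|\in\{k-1,k\}$, where $1\le k\le r$, then $g=0$.*

*(b) If $g$ is quadratic and vanishes for $|z|\in\{k-1,k\}$, where $2\le k\le r-1$, then $g$ is a multiple of $(|z|-k)(|z|-k+1)$.*

*(c) If $g\ne0$ has degree at most $d$, then $(-1)^{|z|}g$ has degree at least $r-d$. In particular, if $r>2d$, then $g$ cannot vanish on all points of one parity.*

*Proof.* In (a), each coordinate direction contains an edge of the cube on which $g$ vanishes. In (b), part (a) applies to $g(1,0,\cdot)-g(0,1,\cdot)$, and likewise to any two coordinates. So $g$ is symmetric, and hence a quadratic polynomial in $|z|$. For (c), use $\pm1$ variables. Multiplication by their product replaces each monomial by its complement. ∎

**Lemma 3.** *Let $\nu(T)\ge k\ge1$. If an affine function of the variables $x_v$, $v\in T$, vanishes on all cliques in $T$ of sizes $k-1$ and $k$, then all its coefficients are zero.*

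*Proof.* Take a $k$-clique $L\subseteq T$. By Lemma 2(a), the constant term and the coefficients on $L$ vanish. Any other node of $T$ forms a clique with $\max\{k-2,0\}$ nodes of $L$, so its coefficient vanishes too. ∎

## 3. The ST-Inequalities

Let $A=(a_v)$ be an integer matrix and let $\beta\in\mathbb Z$. Put
$$f=\sum_v a_vx_v,\qquad F=f-\beta+1,\qquad g_0=\tfrac12F(F-1).$$
Since $F$ takes integer values, $g_0\ge0$ is valid for $\mathcal{QAP}_n$. We call it *the inequality $(A,\beta)$*. It is the inequality of [1], and comes from the Boros–Hammer inequalities [3], which are relatives of the hypermetric inequalities [4].

If $A$ is $+1$ on $T$, $-1$ on $S$ and $0$ elsewhere, we obtain the ST-inequality $(S,T,\beta)$ of [6]:
$$-\beta x(S)+(\beta-1)x(T)-y(S)-y(T)+y(S:T)\le\tfrac12\beta(\beta-1).$$
Here $x(S)$ sums over the nodes of $S$, $y(S)$ over the edges inside $S$, and $y(S:T)$ over the edges between $S$ and $T$. The pairs $(A,\beta)$ and $(-A,1-\beta)$ give the same inequality, so one may always assume $\beta\ge1$.

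A clique is *tight* if $f\in\{\beta-1,\beta\}$ on it. The *level* of a permutation is its value of $F$. The *weight* of a switch $\gamma$ is $\Delta_\gamma f$, and $B_{g_0}(\gamma,\gamma')$ is the product of the two weights. We write $m$ and $M$ for the minimum and maximum of $f$ over the permutations.

For an integer $q\ge1$ and $t\in\{0,1\}$, let $\Omega_t$ be the set of permutations with $F\equiv t\pmod q$. An *obstruction modulo $q$* is a pair of functions $(h,\lambda)\neq(0,0)$, with $h$ quadratic and $\lambda$ linear, such that
$$h+t\lambda=0\quad\text{on }\Omega_t\qquad(t=0,1).$$
Its existence depends only on the residues of $A$ and $\beta$ modulo $q$. There is no obstruction modulo 1.

A matrix is *additive modulo $q$* if $a_{ij}\equiv b_i+b'_j\pmod q$ for suitable integers $b_i,b'_j$. Equivalently, all its squares have weights divisible by $q$. A 0/1 matrix is additive modulo 2 exactly when its support is a *checkerboard* $(P\times Q)\cup(\bar P\times\bar Q)$, where bars denote complements.

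**Proposition 1.** *If $q\ge2$ and $A$ becomes additive modulo $q$ after the deletion of three lines, then there is an obstruction modulo $q$.*

*Proof.* We have $F\equiv E_1+E_2+E_3\pmod q$, where each $E_i$ depends only on the node of the permutation on one line. Every function of the node on one line is linear. With $\zeta=e^{2\pi\mathrm i/q}$, put
$$h=\zeta^{E_1}\zeta^{E_2}-\zeta^{-E_3},\qquad\lambda=(1-\zeta)\zeta^{-E_3}.$$
Then $h+t\lambda=0$ on $\Omega_t$, and $\lambda\ne0$. The real parts or the imaginary parts form an obstruction. ∎

## 4. ST-Facets

**Theorem 1.** *Let $\beta\ge1$, and let $S,T\subseteq P\times Q$ be disjoint, where*
$$|P|,|Q|\le n-3\quad\text{and}\quad|P|+|Q|\le n+\beta-5.$$
*Then $(S,T,\beta)$ defines a non-trivial facet of $\mathcal{QAP}_n$ if and only if the following conditions hold.*

*(i) For every edge $\{v,w\}$ with $v,w\notin T$,*
$$\nu(T-v-w)\ge\beta-1+|\{v,w\}\cap S|.$$

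*(ii) If $\beta=1$, then $S\ne\emptyset$, and every edge inside $T$ forms a clique with some node of $S$.*

*(iii) If $\beta=1$, then the graph on $S$ that joins $v$ and $w$ whenever $\nu(T-v-w)\ge2$ is connected.*

*If (i) or (ii) fails, the face is non-proper or lies in a trivial facet.*

**Theorem 2.** *For every integer $K\ge1$ there is a constant $C=C(K)$ such that the following holds for all $n$, all integer matrices $A$ with $|a_v|\le K$, and all integers $\beta$ with $m+C\le\beta\le M-C$.*

*(i) The inequality $(A,\beta)$ defines a facet of $\mathcal{QAP}_n$ if and only if there is no obstruction modulo any $q\in\{2,\dots,4K\}$. For fixed $K$, this can be decided in polynomial time.*

*(ii) It defines a facet if no deletion of at most $C$ lines makes $A$ additive modulo a prime.*

*(iii) If $A$ is the incidence matrix of a node set $T$, it defines a facet if and only if no deletion of three lines turns $T$ into a checkerboard.*

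Before the proofs, we discuss the conditions. Under the hypotheses of Theorem 1, the inequality $(\emptyset,T,\beta)$ defines a facet whenever $2\le\beta\le\nu(T)-3$, whatever the shape of $T$.

For $T=P\times Q$ and $\beta\ge2$, condition (i) reads $|P|,|Q|\ge\beta+1$. A symmetric inequality that defines a facet of $\mathcal{QAP}_n$ also defines one of $\mathcal{SQAP}_n$ [6, Section 2]. Thus Theorem 1 contains [6, Theorem 4]. It also contains those facets from [1, 2] whose supports meet its size bounds.

Condition (iii) is needed. For $\beta=1$, it is the only condition violated by $T=R\times J$ and $S=\{i\}\times J$, where $|J|=3$, $|R|\ge2$ and $i\notin R$. The bounds on the support cannot simply be dropped, as Theorem 2(iii) shows.

Parity is already known to govern which values $f$ attains for a 0/1 matrix, by work of Karzanov [10] and of Yi, Murty and Spera [16]. The interpolation argument in Lemma 5(a) below is familiar from that setting.

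### Proof of Theorem 1

Let a clique $X$ have $\kappa_1$ nodes in $P\times Q$ and $\kappa_0$ nodes in $\bar P\times\bar Q$. It can be completed by nodes outside $P\times Q$ exactly when the unused lines of $P$ and $Q$ number at most $n-|X|$. This means $\kappa_1-\kappa_0\ge|P|+|Q|-n$. Hence:

(∗) *A clique with at least $\beta-1$ nodes inside $P\times Q$ and at most four outside can be completed to a permutation by nodes outside $P\times Q$.*

Note that every tight clique has at least $\beta-1$ nodes in $T$.

**Necessity.** An edge violating (i) or (ii) lies in no tight permutation. If $\beta=1$, $S=\emptyset$ and $T$ contains no edge, then $g_0=0$. This proves the last assertion and the necessity of (i) and (ii).

Suppose that these two hold but (iii) fails. Let $S_1$ be a component of the graph in (iii). Let $E_1$ be the set of edges inside $T$ that form a clique with some node of $S_1$. Put
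$$g=x(S_1)+y(S_1)-y(S_1:T)+\sum_{e\in E_1}y_e.$$
By (i), the $S$-nodes of a permutation all lie in one component. If this is $S_1$, then $g=g_0$ at the permutation. If it is another component, then $g=0$. A tight permutation without $S$-nodes has at most one $T$-node, and again $g=0$. So $g$ vanishes on the face.

By (∗), each $v\in S$ is the only node of $S\cup T$ in some permutation. There $g_0=1$, while $g$ is 1 or 0 according to whether $v\in S_1$. Thus $g$ is not a multiple of $g_0$.

**Sufficiency.** Assume (i)–(iii). We first show that
$$\nu(T-v)\ge\beta+|\{v\}\cap S|\quad(v\notin T),\qquad\nu(T)\ge\beta+1. \tag{2}$$
By König's theorem, every nonempty node set has a line whose deletion lowers $\nu$. If $T-v\neq\emptyset$, take such a line for $T-v$. On it choose $w\notin P\times Q$ forming an edge with $v$. Then (i) gives the first inequality.

That $T-v\ne\emptyset$ follows directly from (i), unless $\beta=1$ and $v\notin S$. In that case take $u\in S$. By what we have shown, $T-u$ contains an edge. If $v$ shares a line with both nodes of this edge, then $\{u,v\}$ is an edge, and (i) gives $T-v\neq\emptyset$. Otherwise one of the two nodes lies in $T-v$.

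The second inequality follows by choosing $v\notin P\times Q$ on a line whose deletion lowers $\nu(T)$.

A *standard square* $s_v$ at $v=(i,j)$ is a square $\langle i,i_0;j,j_0\rangle$ with *reference lines* $i_0\notin P$ and $j_0\notin Q$. Its weight is $a_v$. Call it *null* if $v\notin S\cup T$. Let $g$ be a quadratic function vanishing on the face.

*Step 1: $B_g(s_v,s_w)=0$ for disjoint null standard squares.* Take a $(\beta-1)$-clique in $T-v-w$, add a state of each square, and complete by (∗). The two squares then span a cube of four tight permutations.

*Step 2: $\Delta_{s_v}g=0$ for every null standard square.* Choose reference lines missing $s_v$, and write the linear function $\mu=\Delta_{s_v}g$ with zero coefficients on them. The coefficient of any other $x_w$ is $B_g(s_v,s_w)$. By Step 1, only nodes of $(S\cup T)-v$ occur in $\mu$.

By (∗), $\mu$ vanishes on every tight clique in $(S\cup T)-v$. By (2) and Lemma 3, its constant term and its coefficients on $T-v$ are zero. For $w\in S-v$, condition (i) gives a $\beta$-clique in $T-v-w$. Together with $w$ it is tight, so the coefficient of $x_w$ is zero as well.

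*Step 3: $g$ is a quadratic polynomial in the variables of $S\cup T$.* For an edge $\{v,w\}\subseteq S\cup T$, put $b_{vw}=B_g(s_v,s_w)$, using disjoint standard squares. Changing one reference line changes the vector of a square by that of a null standard square. At least three reference rows and three reference columns are available, so such changes connect all choices. By Step 2, $b_{vw}$ is well defined.

The function $g'=g-\sum b_{vw}y_{vw}$ satisfies $B_{g'}=0$ on all pairs of disjoint standard squares. Given any disjoint squares $s,s'$, expand $s$ by (1) with reference lines missing $s'$. For each resulting square, expand $s'$ with reference lines missing that square. This gives $B_{g'}(s,s')=0$, so $g'$ is linear by Lemma 1. Its differences along null standard squares vanish, and the claim follows.

*Step 4: $g$ is a multiple of $g_0$.* By (∗), the polynomial from Step 3 vanishes on all tight cliques in $S\cup T$.

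Let $\beta\ge2$, and take a $(\beta+1)$-clique $L\subseteq T$. By Lemma 2(b), we may subtract a multiple of $g_0$ so that $g$ vanishes on all subsets of $L$. We then eliminate further coefficients in this order.

- For $v\in T\setminus L$, the function $X\mapsto g(X\cup\{v\})$ is affine on the subsets of $L-v$. It vanishes for $|X|\in\{\beta-2,\beta-1\}$, and $|L-v|\ge\beta-1$. So it is zero.
- An edge in $T\setminus L$ forms a tight clique with $\max\{\beta-3,0\}$ nodes of $L$. So its coefficient is zero.
- For $v\in S$, the function $X\mapsto g(X\cup\{v\})$ is now affine on the cliques in $T-v$. It vanishes for $|X|\in\{\beta,\beta+1\}$. By (2) and Lemma 3, it is zero.

Let $\beta=1$. The constant term and the coefficients of $x_t$, $t\in T$, are zero. For $v\in S$, let $\alpha_v$ be the coefficient of $x_v$. The tight cliques $\{v,t\}$ and $\{v,t,t'\}$ with $t,t'\in T$ show that $y_{vt}$ has coefficient $-\alpha_v$ and that $y_{tt'}$ has coefficient $\alpha_v$. By (iii), all $\alpha_v$ are equal. Subtracting a multiple of $g_0$ makes them zero. By (ii), all coefficients of edges inside $T$ are then zero too.

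In both cases, only the edges $\{v,w\}\subseteq S$ remain. By (i), such an edge forms a tight clique with $\beta+1$ nodes of $T$. Its coefficient is therefore zero.

Finally, by (2) and (ii), $S\cup T$ contains a 3-clique. It yields three disjoint standard squares, and $B_{g_0}$ is nonzero on all three pairs of them. For a function $y_{vw}$, this happens on at most one pair. So $g_0$ is neither zero nor a multiple of any $y_{vw}$, and it defines a non-trivial facet. ∎

### Proof of Theorem 2

Every square has weight at most $4K$ in absolute value. Choose $k_0=k_0(K)$ such that the greatest common divisor of any nonempty $\mathcal D\subseteq[4K]$ is a sum of at most $k_0$ terms $\pm d$ with $d\in\mathcal D$. Put $c=100K^2k_0$.

Two parallel lines are *twins modulo $q$* if all squares using both have weights divisible by $q$. This is an equivalence relation.

**Lemma 4.** *There is a constant $w_0=w_0(K)$ with the following property. If $M-m>8Kw_0$, then there are $q\in[4K]$ and a set $W$ of at most $w_0$ lines such that, with $N=10(|W|+c)$:*

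*(a) $q$ is the greatest common divisor of the weights of the squares missing $W$;*

*(b) each line outside $W$ has at least $N$ twins modulo $q$ outside $W$;*

*(c) there are $N$ disjoint switches of weight $q$ missing $W$, each a union of at most $k_0$ disjoint squares of nonzero weight.*

*Proof.* Start with $W=\emptyset$. At each stage, let $\mathcal D$ be the set of positive weights of squares missing $W$. Stop if it is empty. Otherwise put $q=\gcd\mathcal D$ and $N=10(|W|+c)$, and perform one of the following steps if possible.

- If some $d\in\mathcal D$ is not the weight of $4k_0N$ disjoint squares missing $W$, add to $W$ the lines of a maximal disjoint family of such squares. This removes $d$ from $\mathcal D$.
- If some line violates (b), add it and all its twins outside $W$ to $W$.

The set $\mathcal D$ only shrinks. So there are at most $4K$ steps of the first kind, and $q$ changes at most $4K$ times. Consider a period of constant $q$ that begins with $|W|=w$. The matrix is additive modulo $q$ outside $W$, so the lines outside $W$ fall into at most $2q^w$ twin classes. Each step of the second kind exhausts one class. Every step adds a number of lines bounded in terms of $K$ and the current $|W|$. Hence the process ends with $|W|\le w_0(K)$.

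Suppose that it ends with $\mathcal D=\emptyset$. Take a clique $X$ of at most $|W|$ nodes covering $W$. Then $f$ is constant on $[X]$, and every permutation is within $|W|$ transpositions of $[X]$. This gives $M-m\le8Kw_0$, a contradiction.

So (a) and (b) hold. A square meets at most four members of a disjoint family, so the squares for (c) can be chosen greedily. ∎

Put $C=4K(w_0+3c)$ and assume $m+C\le\beta\le M-C$. Then Lemma 4 applies. Fix $q$, $W$ and the switches in (c), which we call *units*.

Subtracting integers from rows and columns, and adjusting $\beta$, leaves $F$ unchanged. We may thus assume that $a_v\equiv0\pmod q$ for all nodes missing $W$. Twins outside $W$ then have congruent entries. If a clique $X$ covers $W$, then $F$ is constant modulo $q$ on $[X]$. We call this constant the *residue* of $X$.

The *anchor* of a permutation is the set of its nodes on lines of $W$. Permuting twins outside $W$ preserves the residue of an anchor. By Lemma 4(b), we can move an anchor in this way off any $c$ given lines outside $W$, keeping fixed any of its nodes that already miss them.

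**Lemma 5.** *Let the clique $X$ cover $W$. Let $t$ be congruent to its residue modulo $q$, with $|t|\le c$.*

*(a) If $|X|\le|W|+c$, then $[X]$ contains a permutation of level $t$.*

*Suppose now that $|X|\le|W|+4k_0$.*

*(b) If a quadratic function on $[X]$ vanishes at level $t$ and is invariant under all units missing $X$, then it is zero.*

*(c) A linear function $\mu$ on $[X]$ that vanishes at level $t$ equals $\kappa(F-t)$, where $\kappa=\Delta_u\mu/q$ for every unit $u$ missing $X$. In particular, if $\mu$ vanishes at two such levels, it is zero.*

*Proof.* (a) Add to $X$ the states $u^-$ of $4K$ units missing $X$. The resulting clique $X'$ has at most $w_0+2c$ nodes. Every permutation is within $|X'|$ transpositions of $[X']$. By the choice of $C$, this fiber contains levels both below and above $t$. Walking between them by transpositions, we find a level in $(t-4K,t]$. It is congruent to $t$, and switching some of the chosen units raises it to $t$.

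(b) Take disjoint squares $s,s'$ missing $X$, oriented so that their weights are nonnegative. Take $8K$ units missing $X$, $s$ and $s'$. By (a), some permutation of level $t$ contains $X$, $s^-$, $s'^-$ and the states $u^+$ of these units. Each corner of the cube spanned by $s,s'$ can be returned to level $t$ by switching units. So the function vanishes on all four corners. Its second differences therefore vanish, then its first differences, and then the function itself.

(c) For units $u,u'$ missing $X$, use (a) to place $X\cup u^+\cup u'^-$ at level $t$. Switching both units shows that $\Delta_u\mu=\Delta_{u'}\mu$. Now apply (b) to $\mu-\kappa(F-t)$. ∎

**Lemma 6.** *Suppose that there is no obstruction modulo $q$. Let $X_0$ consist of one state of each of two units. Then every linear function $\mu$ on $[X_0]$ that vanishes on the tight permutations is zero.*

*Proof.* No nonzero linear function $\ell$ vanishes on $\Omega_0$ or on $\Omega_1$, since $(\ell,-\ell)$ or $(0,\ell)$ would be an obstruction. In particular, both sets are nonempty, and every node lies in a member of $\Omega_0$. By moving anchors, we see that both sets meet $[X_0]$.

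Apply Lemma 5(c) to $X\cup X_0$, for each anchor $X$ that misses $X_0$ and has residue 0 or 1. Any two of these cliques miss a common unit, so $\kappa$ is always the same. Thus $\mu'=\mu-\kappa F$ equals $-\kappa t$ on $\Omega_t\cap[X_0]$.

For a square $s$ missing $W$ and $X_0$, some anchor of residue 0 misses $s$ and $X_0$. Hence $\Delta_s\mu'=0$. We can therefore write $\mu'$ with zero coefficients on all nodes missing $W$.

Let $i$ be a row in $W$, and let $j,l$ be twin columns outside $W$ that miss $X_0$. Some anchor of residue 0 contains $(i,j)$ and misses $l$ and $X_0$. Replacing $(i,j)$ by $(i,l)$ shows that these two nodes have equal coefficients in $\mu'$. The same holds with rows and columns exchanged.

Extend the coefficients to the lines of $X_0$ by copying them from twins. We obtain a linear function on all permutations that agrees with $\mu'$ on $[X_0]$. Its value depends only on the anchor and is invariant under permuting twins outside $W$. Every anchor can be moved off $X_0$, so this function vanishes on $\Omega_0$. It is therefore zero, and $\mu'=0$. Since $\Omega_1$ meets $[X_0]$, also $\kappa=0$. ∎

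**Lemma 7.** *If there is no obstruction modulo the number $q$ of Lemma 4, then $(A,\beta)$ defines a facet.*

*Proof.* Clearly $g_0\ne0$. Let the quadratic function $g$ vanish on the face. For units $u,u'$, the function
$$\rho\mapsto g(\rho\cup u^+\cup u'^-)-g(\rho\cup u^-\cup u'^+)$$
is linear, and it compares two permutations of equal level. By Lemma 6, it is zero. Hence
$$\Delta_ug=\Delta_{u'}g\quad\text{on }[u^-\cup u'^-], \tag{3}$$
and $B_g(\gamma,u)=B_g(\gamma,u')$ for every switch $\gamma$ missing both units. In particular, $B_g$ has the same value on all pairs of units. Subtract a multiple of $g_0$ to make this value zero. The preceding conclusions still apply to the new $g$.

For a square $s$, put $\delta(s)=B_g(s,u)/q$, where $u$ is any unit missing $s$. The relations in Lemma 1(a) involve only five lines each, so they can be checked with a common unit. We obtain a linear function $\lambda$ with $q\Delta_\gamma\lambda=B_g(\gamma,u)$ whenever $\gamma$ misses $u$. In particular, $\lambda$ is invariant under all units.

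The function $\Delta_ug-q\lambda$ has zero difference along every square missing $u$, so it is constant. By (3), the constant does not depend on $u$. Add a constant to $\lambda$ to make it zero. Then $h=g-F\lambda$ is invariant under all units.

For $t=0,1$, the function $h+t\lambda$ agrees with $g$ at level $t$, and so vanishes there. By Lemma 5(b), it vanishes on the fiber of every anchor of residue $t$, that is, on $\Omega_t$. Since there is no obstruction, $h=\lambda=0$. Thus $g=0$. ∎

**Lemma 8.** *If $(A,\beta)$ defines a facet, then there is no obstruction modulo any $q'\in[4K]$.*

*Proof.* Levels 0 and 1 both occur. Otherwise $F-1$ or $F$ would be a multiple of $g_0$, which is impossible since these functions take both signs.

Moreover, every linear function $\ell$ vanishing at level 0 is a multiple of $F$. Indeed, $(F-1)\ell=\alpha'F(F-1)$ for some $\alpha'$. So $\ell-\alpha'F$ vanishes off level 1, and it is zero by Lemma 5(c).

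Let $h+t\lambda$ vanish wherever $F\equiv t\pmod{q'}$, for $t=0,1$. Then $h+F\lambda$ vanishes on the face, so it equals $\alpha F(F-1)$ for some $\alpha$. With $\ell=\alpha(F-1)-\lambda$ we get
$$h=F\ell,\qquad h+\lambda=(F-1)(\ell+\alpha).$$
Let $X$ be the anchor of a permutation of level 0. On $[X]$, the function $\ell$ vanishes at the levels $qq'$ and $2qq'$, and hence everywhere. So $\ell$ vanishes at level 0 and is a multiple of $F$. It also vanishes at level $qq'$, so $\ell=0$.

By Lemma 5(a), level $1+qq'$ occurs. There the second equation gives $\alpha=0$. Hence $h=\lambda=0$. ∎

**Lemma 9.** *Suppose that the number $q$ of Lemma 4 is even, and that no deletion of three lines makes $A$ additive modulo 2. Then there is no obstruction modulo 2.*

*Proof.* Choose a row $i_0$ and a column $j_0$ outside $W$. Subtract integers from rows and columns so that these two lines have only even entries. Their twins are then *even lines* as well, after adding 1 to a twin if necessary; in fact no such addition is needed, since each twin meets $i_0$ or $j_0$ in an even entry. The set $E$ of nodes with odd entries is covered by $W$, but not by three lines. By König's theorem, it contains a clique $\{v_1,\dots,v_4\}$. Each node of $E$ forms a square of odd weight with any even row and even column.

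Let $h+t\lambda=0$ wherever $F\equiv t\pmod2$, for $t=0,1$. Then $(-1)^F\lambda=2h+\lambda$ is quadratic, so its third differences vanish. For a cube spanned by three disjoint squares, this has two consequences.

- If two weights are odd and the third square $s$ has even weight, then $\Delta_s\lambda=0$.
- If all three weights are odd, then $\lambda$ has mean zero on the cube.

Write $\lambda=\lambda_0+\sum\lambda_vx_v$ with zero coefficients on $i_0$ and $j_0$. Every node misses at least two of the $v_i$. So the first consequence, applied to the squares in (1), gives $\lambda_v=0$ for $v\notin E$.

Take a clique $\{u,v,w\}\subseteq E$, and form three disjoint odd squares using even lines. Match the remaining lines of $W$ to even lines, and complete arbitrarily. No further node of $E$ is used. The second consequence gives
$$\lambda_0+\tfrac12(\lambda_u+\lambda_v+\lambda_w)=0. \tag{4}$$
For three of the $v_i$, we may instead include the fourth in the completion. Comparison with (4) shows that its coefficient is zero. So all $\lambda_{v_i}$ vanish, and $\lambda_0=0$. Every other $v\in E$ forms a clique with two of the $v_i$, so (4) gives $\lambda_v=0$. Hence $\lambda=h=0$. ∎

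We can now finish the proof of Theorem 2. Lemmas 7 and 8 give the equivalence in (i). Under the hypothesis of (ii), Lemma 4 must yield $q=1$, and Lemma 7 applies. In (iii), all squares have weight at most 2 in absolute value, so $q\in\{1,2\}$. Sufficiency then follows from Lemmas 7 and 9, and necessity from Proposition 1 and Lemma 8.

For the algorithmic claim, only the modulus $q$ of Lemma 4 has to be tested. For fixed $K$, both $q$ and $W$ can be found in polynomial time by enumeration. The sets $\Omega_t$ are unions of at most $n^{w_0}$ fibers of anchors. A quadratic function vanishes on a fiber as soon as it vanishes on all members within six transpositions of a fixed one, since these contain a cube for any two disjoint squares. This also applies to $[\emptyset]$. So the existence of an obstruction is a linear algebra problem of polynomial size. ∎

## 5. Box-Facets

Partition the rows into classes $P_0,P_1,P_2$ and the columns into classes $Q_0,Q_1,Q_2$, of sizes $p_i$ and $q_i$. The 4-box inequality of [6] has
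$$S=(P_1\times Q_1)\cup(P_2\times Q_2),\qquad T=(P_1\times Q_2)\cup(P_2\times Q_1).$$
Thus $a_{ij}=\xi_i\eta_j$, where the *signs* $\xi_i$ are $1,0,-1$ on $P_1,P_0,P_2$, and the signs $\eta_j$ are $1,0,-1$ on $Q_2,Q_0,Q_1$. Let $\delta$ run through the four numbers
$$p_1-q_2,\qquad p_1+q_1-n,\qquad n-p_2-q_2,\qquad q_1-p_2,$$
and put
$$\theta=\max\Big\{\sum_\delta(2-\delta^+)^+,\ \sum_\delta(2-\delta^-)^+\Big\}.$$
Define $\theta'$ in the same way with $q_1$ and $q_2$ exchanged. Both numbers lie between 4 and 8.

**Theorem 3.** *Let $C=C(1)$ be the constant from Theorem 2.*

*(i) Let $m+C\le\beta\le M-C$. The 4-box inequality defines a facet of $\mathcal{QAP}_n$ if and only if $p_0,q_0\ge4$ and, in case $p_0=q_0=4$,*
$$\beta-n-2(p_1+q_2)\equiv0\text{ or }1\pmod4. \tag{5}$$

*(ii) Let all six classes have at least $6C+102$ elements. The 4-box inequality defines a facet of $\mathcal{QAP}_n$ if and only if $m+\theta'\le\beta\le M+1-\theta$.*

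Since 4-box inequalities are symmetric, all these facets also yield facets of $\mathcal{SQAP}_n$.

*Proof of (i).* Put $k=x(P_0\times Q_0)$. Then $f\equiv n-p_0-q_0+k\pmod2$. If $p_0=q_0=k=4$, then
$$f=n-4-2\big(p_1+q_2-2x(P_1\times Q_2)\big).$$
So (5) says that the permutations with $k=4$ have $F\equiv0$ or $1\pmod4$. Let $t\in\{0,1\}$ denote the parity of $F$.

If $p_0\le3$ or $q_0\le3$, deleting that class makes $A$ additive modulo 2, and Proposition 1 gives an obstruction. Suppose that $p_0=q_0=4$ and (5) fails. Then $k\le3$ wherever $F\equiv0$ or $1\pmod4$. On $\{0,1,2,3\}$, the function $(-1)^k(2k-3)$ takes the values $-3,1,1,-3$, which are those of a quadratic polynomial. So for $\lambda=2k-3$, the function $-t\lambda$ agrees there with a quadratic polynomial $h$ in $k$. The pair $(h,\lambda)$ is an obstruction modulo 4. By Lemma 8, the conditions are necessary.

Assume now that they hold. Since $M-m\ge2C$, at least four rows and four columns have nonzero signs. So there are four disjoint squares of odd weight, and no deletion of three lines makes $A$ additive modulo 2. All weights of squares lie in $\{0,\pm1,\pm2,\pm4\}$. If Lemma 4 gives $q\in\{1,2\}$, Lemmas 7 and 9 finish the proof.

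Let $q=4$. By Lemma 4(c), each nonzero sign occurs on at least $N$ rows and $N$ columns outside $W$. By Lemma 4(a), all lines of $P_0$ and $Q_0$ then lie in $W$. Hence at any permutation we can choose the following squares, all pairwise disjoint, each using a further node with two nonzero signs.

- For each of its $k$ nodes in $P_0\times Q_0$, we choose an odd square that removes this node.
- For each of the other $p_0+q_0-2k$ lines of sign zero, we choose a *flip*. This is a square that gives the line a partner of the opposite sign.

A flip preserves $k$ and $t$, and changes $F$ by $\pm2$.

Suppose that $(h,\lambda)$ is an obstruction modulo 4, and put $\varphi=h+t\lambda$. Then $\varphi$ vanishes on one parity class of every cube of flips. We show that $\varphi=0$ everywhere.

If $k\le1$, there are at least six flips, and Lemma 2(c) gives $\varphi=0$.

If $k=2$, there are at least four flips. Switching the two odd squares leads to $k=0$, which shows that $B_h$ vanishes on pairs of these flips. So $\varphi$ is affine on their cube, and Lemma 2(c) applies again.

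Let $k\ge3$, and suppose that there is a flip $s$. On the cube of odd squares,
$$\Delta_s\varphi=\Delta_sh+t\,\Delta_s\lambda$$
vanishes at all points with $k\le2$. Here $\Delta_sh$ is affine, $\Delta_s\lambda$ is constant, and $t$ alternates. A second difference gives $\Delta_s\lambda=0$, and then $\Delta_sh=0$ on the whole cube. So $\varphi$ has the same value in both states of $s$, and this value is zero.

There remains the case $k=p_0=q_0$. If $k=4$, then $\varphi=0$ by (5). If $k\ge5$, consider the cube of odd squares. On each of its facets that avoid the given permutation, $(-1)^F\lambda=2h+\lambda$ is quadratic. By Lemma 2(c), $\lambda=0$ there, and hence $h=0$. These facets cover all other vertices, so $\lambda$ and $h$ vanish at the last vertex too.

Thus $(h,\lambda)$ is an obstruction modulo 2, contrary to Lemma 9. Lemma 7 completes the proof. ∎

*Proof of (ii).* We have $M-m\ge2C$, and part (i) covers $m+C\le\beta\le M-C$. Exchanging $Q_1$ and $Q_2$ and replacing $\beta$ by $1-\beta$ exchanges the two ends of the range. So put $b=M-\beta+1$ and assume $b\le C$. We must show that the face is a facet exactly when $b\ge\theta$.

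The *cost* of a permutation is $M-f$, and the cost of a switch is minus its weight. The tight permutations have cost $b-1$ or $b$. Put
$$R_1=P_1,\quad R_2=P_1\cup P_0,\quad R'_1=Q_2,\quad R'_2=Q_2\cup Q_0.$$
For $\sigma=(i,j)\in\{1,2\}^2$, let
$$\delta_\sigma=|R_i|-|R'_j|,\qquad Y_\sigma^+=R_i\times\overline{R'_j},\qquad Y_\sigma^-=\overline{R_i}\times R'_j.$$
The $\delta_\sigma$ are the four numbers in the definition of $\theta$. Up to a constant, $f=\sum_{i,j}x(R_i\times R'_j)$. Sort rows and columns by decreasing sign. The diagonal permutation $\pi^*$ maximizes all four summands. So the cost of a permutation is the sum over $\sigma$ of the nonnegative terms
$$x(Y_\sigma^+)-\delta_\sigma^+=x(Y_\sigma^-)-\delta_\sigma^-. \tag{6}$$

A *cell* is the product of a row class and a column class. The cell $P_1\times Q_1$ lies in all $Y^+_\sigma$, and $P_2\times Q_2$ lies in all $Y^-_\sigma$. By (6), in one of these two cells every edge forces cost at least $\theta$. If $b<\theta$, the face therefore lies in several trivial facets and is not a facet.

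Assume $b\ge\theta$, and put $D=2C+34$. Every class has at least $3D$ elements.

*The cells near the diagonal.* Call a cell *large* if it contains at least $D$ nodes of $\pi^*$. Call $\sigma$ *critical* if $|\delta_\sigma|<D$. Distinct critical pairs differ in both coordinates, so there are at most two.

The four cut points $|R_i|,|R'_j|$ divide the diagonal among the cells. A piece shorter than $D$ can only lie between the cut points of a critical pair. Thus the large cells form a forest on the six classes, without isolated vertices. Its components follow each other along the diagonal, separated by the critical pairs.

For critical $\sigma=(i,j)$, four cells meet at the point $(|R_i|,|R'_j|)$. Two are large. The other two, one in $Y^+_\sigma$ and one in $Y^-_\sigma$, are the *links* of $\sigma$. They contain $\delta^+_\sigma$ and $\delta^-_\sigma$ nodes of $\pi^*$, respectively. They are the only large cells or links in $Y_\sigma^+\cup Y_\sigma^-$.

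For non-critical $\sigma$, one of $Y^\pm_\sigma$ has a gap of at least $D$ between its row and column positions. That set contains no large cell and no link.

*Squares of cost one.* Choose a critical pair, or, if there is none, a row cut point and a column cut point that are consecutive. The diagonal cells just before and just after them are large. A node from each gives the state $u^-$ of a square $u$ of cost 1. Fix $b+17$ disjoint squares of this kind.

A clique with no more nodes in any cell than $\pi^*$ extends to a permutation of cost zero. This applies to the union of the states $u^-$. Let $g$ vanish on the face. By Lemma 2(b), we may subtract a multiple of $g_0$ so that $B_g$ vanishes on all pairs of the fixed squares.

*Generating switches.* View the nodes as the edges of the complete bipartite graph on the lines. A cycle is then a switch, and the cycles span the matrices with zero line sums.

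Delete any set of at most eight lines, and choose a representative line in each class. Form a forest $\Phi$ from the nodes of large cells between representatives, and attach every other line to a representative through a large cell. Each link contains one node between representatives, its *link node*. We use the following cycles.

- For each critical pair, we take the cycle formed by $\Phi$ and its two link nodes, with both link nodes in $\gamma^+$. By (6), its cost is 1.
- For each other node $v\notin\Phi$, we take one cycle $\gamma$ with $v\in\gamma^+$. It is closed through $\Phi$ and one link node for each critical $\sigma$ with $v\in Y^+_\sigma\cup Y^-_\sigma$.

Whichever link nodes are chosen, these cycles span all matrices with zero line sums on the remaining lines. Each uses at most eight lines.

Suppose that $v\in Y^\pm_\sigma$ with $\sigma$ critical. If we choose the link node in $Y^\pm_\sigma$, it belongs to $\gamma^-$, and $\sigma$ contributes 0 to the cost. If we choose the other one, it belongs to $\gamma^+$, and $\sigma$ contributes 1.

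Now let $s,s'$ be disjoint squares. Expand $s$ into such cycles $\gamma$ missing $s'$. For each $\gamma$, expand $s'$ into such cycles $\gamma'$ missing $\gamma$. Always take the link node contributing 0, unless this would give $\gamma^-$, or later $\gamma^-\cup\gamma'^-$, more nodes in that link than $\pi^*$ has. The costs $d,d'$ of $\gamma,\gamma'$ are nonnegative, and we claim that
$$d,d'\le\theta-1,\qquad d+d'\le\theta. \tag{7}$$

Suppose that the cycles belong to nodes $v,v'$. Let $k^\pm_\sigma$ count how many of these two lie in $Y^\pm_\sigma$. By (6) and our rule, $d+d'$ equals
$$\psi(v,v')=\sum_\sigma\big[(k^+_\sigma-\delta^+_\sigma)^++(k^-_\sigma-\delta^-_\sigma)^+\big].$$
By convexity, $\psi(v,v')\le\frac12(\psi(v,v)+\psi(v',v'))$, where a repeated node is counted twice. A node of $P_0\times Q_0$ lies in only two of the sets $Y_\sigma^\pm$, so it has $\psi(v,v)\le4\le\theta$. Any other node lies only in sets $Y^+_\sigma$ or only in sets $Y^-_\sigma$, so again $\psi(v,v)\le\theta$. Hence $d+d'\le\theta$.

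A single cycle has cost at most 4. If the cycle of $v$ has cost 4, every $\sigma$ contributes at least 1 to $\psi(v,v)$, and every non-critical $\sigma$ contributes 2. Then $\theta\ge6$. So a single cost is always at most $\theta-1$. This also covers pairs involving a cycle of the first kind, and proves (7).

*Vanishing of $g$.* At least $b+1$ of the fixed squares miss $\gamma$ and $\gamma'$. Take $b+1$ of them. Their states $u^-$, together with $\gamma^-$ and $\gamma'^-$, extend to a permutation of cost zero. On the resulting cube, the cost is $|z|+d\varepsilon+d'\varepsilon'$, with $z\in\{0,1\}^{b+1}$ and $\varepsilon,\varepsilon'\in\{0,1\}$.

For $\varepsilon=\varepsilon'=0$, Lemma 2(b) and our normalization give $g=0$. For $\varepsilon+\varepsilon'=1$, the function $g$ is then affine in $z$, and it vanishes by (7) and Lemma 2(a). For $\varepsilon=\varepsilon'=1$, it is then constant, and it vanishes at $|z|=b-d-d'$.

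So $B_g(\gamma,\gamma')=0$, and hence $B_g(s,s')=0$. By Lemma 1, $g$ is linear. It vanishes on all the cubes just considered, so $\Delta_sg=0$ for every square $s$, and $g=0$. ∎

## 6. Conclusion

The facet property of the 1-box inequalities does not depend on their shape. Within the support bounds of Jünger and Kaibel, it is decided for all ST-inequalities by matching numbers and, for $\beta=1$, two further combinatorial conditions. For bounded integer matrices and $\beta$ away from the ends of its range, it is decided by congruences.

The classification is not complete. For general supports, we have not decided the values of $\beta$ within distance $C$ of $m$ or $M$. For 4-box inequalities, this gap remains only when some class is smaller than $6C+102$ and Theorem 1 does not apply. It would also be useful to know the smallest constant for which Theorem 2 holds.

## References

1. P. Aurora and S. K. Mehta, *New facets of the QAP-polytope*, arXiv:1409.0667, 2014.
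2. P. Aurora and H. R. Tiwary, *On the complexity of some facet-defining inequalities of the QAP-polytope*, arXiv:2010.06401, 2020.
3. E. Boros and P. L. Hammer, *Cut-polytopes, Boolean quadric polytopes and nonnegative quadratic pseudo-Boolean functions*, Math. Oper. Res. **18** (1993), 245–253.
4. M. M. Deza and M. Laurent, *Geometry of cuts and metrics*, Springer, 1997.
5. D. Hou, T. P. D. Nguyen, and K.-C. Toh, *QUADS: An SDP-based branch-and-bound solver for the quadratic assignment problem*, arXiv:2611.37131, 2026.
6. M. Jünger and V. Kaibel, *Box-inequalities for quadratic assignment polytopes*, Math. Program. **91** (2001), 175–197.
7. M. Jünger and V. Kaibel, *On the SQAP-polytope*, SIAM J. Optim. **11** (2001), 444–468.
8. M. Jünger and V. Kaibel, *The QAP-polytope and the star-transformation*, Discrete Appl. Math. **111** (2001), 283–306.
9. V. Kaibel, *Polyhedral combinatorics of the quadratic assignment problem*, Ph.D. thesis, Universität zu Köln, 1997.
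10. A. V. Karzanov, *Maximum matching of given weight in complete and complete bipartite graphs*, Cybernetics **23** (1987), 8–13.
11. T. C. Koopmans and M. J. Beckmann, *Assignment problems and the location of economic activities*, Econometrica **25** (1957), 53–76.
12. E. L. Lawler, *The quadratic assignment problem*, Manage. Sci. **9** (1963), 586–599.
13. M. Padberg, *The boolean quadric polytope: Some characteristics, facets and relatives*, Math. Program. **45** (1989), 139–172.
14. M. Padberg and M. P. Rijal, *Location, scheduling, design and integer programming*, Kluwer, 1996.
15. H. Saito, T. Fujie, T. Matsui, and S. Matuura, *A study of the quadratic semi-assignment polytope*, Discrete Optim. **6** (2009), 37–50.
16. T. Yi, K. G. Murty, and C. Spera, *Matchings in colored bipartite networks*, Discrete Appl. Math. **121** (2002), 261–277.
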